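# A short proof of subsequential convergence for the parallel subgradient method over fixed point sets when the subgradient steps vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iiduka's parallel subgradient method minimizes a sum of continuous convex functions over the common fixed points of finitely many firmly nonexpansive mappings in a real Hilbert space. Suppose that a solution exists, that the iterates are bounded, and that the step sizes tend to zero and have an infinite sum. We give a short proof that a subsequence of the iterates converges weakly to a solution whenever the subgradient steps (step size times subgradient) tend to zero in norm. This last condition is automatic in finite dimensions, and it is weaker than the boundedness of the subgradients on which the original proof relies. The original statement omits any such condition, and we show by an example that it is then false in every infinite-dimensional Hilbert space. Our proof uses one inequality and one subsequence, with no case distinction. The same inequality gives the known estimates for a constant step size.

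**Keywords:** firmly nonexpansive mapping; fixed point; nonsmooth convex optimization; parallel algorithm; subgradient

## 1 Introduction

A convex set onto which it is hard to project can often be described as the fixed point set of a mapping that is easy to evaluate. Iiduka [1] used this description to design a parallel subgradient method for a network in which each participant holds one nonsmooth convex function and one firmly nonexpansive mapping. His main theorem ([1], Theorem 3.2) asserts that, for a solvable problem and diminishing, nonsummable step sizes, bounded iterates have a subsequence converging weakly to a solution. A companion result ([1], Theorem 3.1) gives error estimates for a constant step size.

This paper concerns the proofs of these results. The difficulty is that the iterates need not be feasible. Hence, one must find indices at which the objective value and the fixed point residuals are controlled at the same time.

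The earlier proofs known to us find such indices by distinguishing two cases, according to whether or not the distance from the iterates to a reference point is eventually nonincreasing. The proof in [1] derives separate recursions for the residuals and for the objective value, and it identifies a weak limit in each case by Opial's condition [2]. The same division appears for related methods with quasi-nonexpansive mappings ([3], Theorem 3.2) and fractional objectives ([4], Theorem 7), where Maingé's lemma on nonmonotone sequences [5] is also employed.

We avoid the division by keeping the squared residuals, divided by the step size, together with the objective value, so that they act as a penalty term. The ingredients are classical. The first is the distance estimate and divergent-series argument for subgradient methods ([6], Section 8.2). One-step estimates containing both an objective term and an infeasibility term occur in [7] and in ([4], Lemma 5). The latter is the closest to ours, but its residual term is discarded before summation in ([4], Theorem 6). The second ingredient is the limit argument for the quadratic penalty method ([8], Section 17.1). The third is to apply the subgradient inequality at a point near a solution, an idea that goes back to Shor's analysis [9] (see [10], Theorem 2).

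The paper makes three contributions. The first is the short proof of the main theorem, which consists of Lemma 3.1 and the proof of Theorem 3.2 below. It covers every run of the algorithm with bounded subgradients, and more generally every run whose subgradient steps tend to zero, under the remaining hypotheses of [1]. In finite dimensions it gives the theorem exactly as printed.

The second is a derivation of the constant step-size estimates of [1], under their original hypotheses, from the same lemma.

The third is a correction. The proof in [1] needs bounded subgradients, and ([1], Lemma 3.1(i)) infers this property from the boundedness of the iterates and the local boundedness of the subdifferential. That inference fails in infinite dimensions; later work ([11], Example 3.1) states a suitable hypothesis explicitly. We show that the conclusion of ([1], Theorem 3.2) can itself fail there. Thus no proof can do without some additional hypothesis.

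Section 2 collects the facts we need and states the problem. Section 3 recalls the algorithm and proves the two theorems. Section 4 gives the counterexample, and Section 5 summarizes the results.

## 2 Mathematical preliminaries

### 2.1 Nonexpansivity and subdifferentiability

Throughout, $H$ is a real Hilbert space, $\mathbb N:=\{0,1,2,\dots\}$, and $\rightharpoonup$ denotes weak convergence. Recall that every bounded sequence in $H$ has a weakly convergent subsequence.

A mapping $T\colon H\to H$ is *firmly nonexpansive* if
$$\|T(x)-T(y)\|^2+\|(x-T(x))-(y-T(y))\|^2\le\|x-y\|^2\quad(x,y\in H).$$
Such a mapping is nonexpansive, i.e., $\|T(x)-T(y)\|\le\|x-y\|$. We write $\operatorname{Fix}(T):=\{x\in H: T(x)=x\}$. The following is a special case of Browder's demiclosedness principle ([12], Theorem 4.17).

**Proposition 2.1** *If $T$ is firmly nonexpansive, $u_k\rightharpoonup x$, and $\|u_k-T(u_k)\|\to0$, then $x\in\operatorname{Fix}(T)$.*

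*Proof* Put $a_k:=u_k-x$ and $b_k:=(u_k-T(u_k))-(x-T(x))$. The definition says that $\|a_k-b_k\|^2+\|b_k\|^2\le\|a_k\|^2$, i.e., $\|b_k\|^2\le\langle a_k,b_k\rangle$. Since $a_k\rightharpoonup0$ and $b_k\to T(x)-x$ in norm, we get $\|T(x)-x\|^2\le0$. ∎

The *subdifferential* of $h\colon H\to\mathbb R$ at $x$ is
$$\partial h(x):=\{g\in H: h(y)\ge h(x)+\langle y-x,g\rangle\ \ (y\in H)\},$$
and its elements are called *subgradients*.

**Proposition 2.2** *Let $h\colon H\to\mathbb R$ be continuous and convex. Then:*

(i) *$\partial h(x)\ne\emptyset$ for all $x\in H$.*

(ii) *If $x_k\rightharpoonup x$, then $h(x)\le\liminf_{k\to\infty}h(x_k)$.*

(iii) *If $h$ is bounded on bounded sets, as it is when $\dim H<\infty$, then so is $\partial h$.*

*Proof* Part (i) is ([12], Proposition 16.14(ii)). Take $g\in\partial h(x)$. Part (ii) follows from $h(x_k)\ge h(x)+\langle x_k-x,g\rangle$, and part (iii) from $\|g\|\le h(x+g/\|g\|)-h(x)$ for $g\neq0$. ∎

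### 2.2 Notation, assumptions, and main problem

We keep the setting of [1]. The participants are indexed by $\bar{\mathcal I}:=\{0,1,\dots,I\}$, where $0$ stands for the operator of the network. Participant $i$ holds $f^{(i)}\colon H\to\mathbb R$ and $T^{(i)}\colon H\to H$. Put
$$X:=\bigcap_{i\in\bar{\mathcal I}}\operatorname{Fix}(T^{(i)}),\qquad f:=\sum_{i\in\bar{\mathcal I}}f^{(i)},\qquad f^\star:=\inf_{x\in X}f(x),\qquad X^\star:=\{x\in X:f(x)=f^\star\}.$$

**Problem 2.1** Find a point of $X^\star$ under the following assumptions.

- (A1) Each $T^{(i)}$ is firmly nonexpansive.
- (A2) Each $f^{(i)}$ is continuous and convex.
- (A3) Participant $i$ can evaluate $T^{(i)}$ and subgradients of $f^{(i)}$.
- (A4) The operator can exchange data with every participant.
- (A5) $X^\star\ne\emptyset$.

Assumptions (A3) and (A4) concern implementation and play no part in the proofs.

## 3 Convergence of the parallel subgradient algorithm over fixed point sets

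The method of [1] is as follows.

**Algorithm 3.1**

Step 0. Fix $\alpha\in(0,1)$, $(\lambda_n)_{n\in\mathbb N}\subset(0,\infty)$, and $x_0\in H$. Set $n:=0$.

Step 1. Each participant $i\in\bar{\mathcal I}$ picks $g_n^{(i)}\in\partial f^{(i)}(x_n)$ and forms
$$u_n^{(i)}:=x_n-\lambda_ng_n^{(i)},\qquad y_n^{(i)}:=T^{(i)}(u_n^{(i)}),\qquad x_n^{(i)}:=\alpha x_n+(1-\alpha)y_n^{(i)}.$$

Step 2. The operator forms and broadcasts
$$x_{n+1}:=\frac1{I+1}\sum_{i\in\bar{\mathcal I}}x_n^{(i)}.$$
Increase $n$ by one and return to Step 1.

As in [1], both theorems use the following assumption.

**Assumption 3.1** For each $i\in\bar{\mathcal I}$, $(x_n^{(i)})_{n\in\mathbb N}$ is bounded.

It implies that $(x_n)_{n\in\mathbb N}$ is bounded. The next lemma, which does not need this assumption, is the only one that we use.

**Lemma 3.1** *Suppose that (A1) and (A2) hold and that $\sum_{n=0}^\infty\lambda_n=\infty$. For $z\in X$, define*
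$$E_n(z):=\sum_{i\in\bar{\mathcal I}}\left\{\Big\langle x_n-z-\frac{\lambda_n}2g_n^{(i)},\,g_n^{(i)}\Big\rangle+\frac{\|u_n^{(i)}-y_n^{(i)}\|^2}{2\lambda_n}\right\}.\tag{1}$$
*Then $\liminf_{n\to\infty}E_n(z)\le0$.*

*Proof* Since $T^{(i)}(z)=z$, (A1) gives
$$\begin{aligned}\|y_n^{(i)}-z\|^2&\le\|u_n^{(i)}-z\|^2-\|u_n^{(i)}-y_n^{(i)}\|^2\\&=\|x_n-z\|^2-2\lambda_n\Big\langle x_n-z-\frac{\lambda_n}2g_n^{(i)},\,g_n^{(i)}\Big\rangle-\|u_n^{(i)}-y_n^{(i)}\|^2.\end{aligned}$$
With $c:=(1-\alpha)/(I+1)$, the convexity of $\|\cdot\|^2$ then yields
$$\|x_{n+1}-z\|^2\le\alpha\|x_n-z\|^2+c\sum_{i\in\bar{\mathcal I}}\|y_n^{(i)}-z\|^2\le\|x_n-z\|^2-2c\lambda_nE_n(z).\tag{2}$$
If $E_n(z)\ge\varepsilon>0$ for all large $n$, summing (2) would give $\|x_n-z\|^2\to-\infty$, which is impossible. ∎

**Remark 3.1** To enforce Assumption 3.1, ([1], equation (2)) projects $x_n^{(i)}$ onto a bounded closed convex set containing $\operatorname{Fix}(T^{(i)})$. This does not increase the distance to $z\in X$, so (2) is unaffected. Both theorems below therefore hold for that variant, with the same proofs.

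### 3.1 Constant step-size rule

This subsection is independent of Section 3.2.

**Assumption 3.2** The step sizes satisfy
$$\text{(C1)}\qquad\lambda_n=\lambda\in(0,\infty)\quad(n\in\mathbb N).$$

**Theorem 3.1** *Let (A1)–(A5) and Assumptions 3.1 and 3.2 hold. Fix $z\in X$ and put*
$$M_1:=\sup_{i,n}2|\langle y_n^{(i)}-z,g_n^{(i)}\rangle|,\qquad M_2:=\sup_{i,n}\|g_n^{(i)}\|^2,\qquad M_3:=\sup_{i,n}\|x_n-y_n^{(i)}\|,$$
*and $M:=(I+1)M_1+2M_3\sqrt{M_2}+M_2\lambda$, with $M:=\infty$ if $M_2=\infty$. Then, for all $i\in\bar{\mathcal I}$,*
$$\liminf_{n\to\infty}\|x_n-T^{(i)}(x_n)\|^2\le M\lambda\qquad\text{and}\qquad\liminf_{n\to\infty}f(x_n)\le f^\star+\frac{(I+1)M_2\lambda}2.$$

This implies ([1], Theorem 3.1), in which the first term of $M$ carries the additional factor $1/(1-\alpha)$. There, each estimate has its own recursion and its own argument by contradiction. Here, both come from lower bounds on (1).

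*Proof* We may assume that $M_2<\infty$. Then $M_1$ and $M_3$ are finite, because $(x_n)_{n\in\mathbb N}$ is bounded and $\|y_n^{(i)}-z\|\le\|x_n-z\|+\lambda\sqrt{M_2}$.

Substituting $u_n^{(i)}-y_n^{(i)}=(x_n-y_n^{(i)})-\lambda g_n^{(i)}$ into (1) and expanding, we obtain, for each $i\in\bar{\mathcal I}$,
$$2\lambda E_n(z)=\sum_{j\in\bar{\mathcal I}}\Big\{\|x_n-y_n^{(j)}\|^2+2\lambda\langle y_n^{(j)}-z,g_n^{(j)}\rangle\Big\}\ge\|x_n-y_n^{(i)}\|^2-(I+1)M_1\lambda.$$
Nonexpansivity gives $\|y_n^{(i)}-T^{(i)}(x_n)\|\le\lambda\sqrt{M_2}$, and so
$$\|x_n-T^{(i)}(x_n)\|^2\le\Big(\|x_n-y_n^{(i)}\|+\lambda\sqrt{M_2}\Big)^2\le2\lambda E_n(z)+M\lambda.$$
For $x^\star\in X^\star$, the subgradient inequality and (1) give
$$f(x_n)-f^\star\le\sum_{j\in\bar{\mathcal I}}\langle x_n-x^\star,g_n^{(j)}\rangle\le E_n(x^\star)+\frac{(I+1)M_2\lambda}2.$$
Applying Lemma 3.1 to the last two displays proves the two estimates. ∎

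### 3.2 Diminishing step-size rule

We now turn to the main theorem.

**Assumption 3.3** The step sizes satisfy
$$\text{(C2)}\qquad\lim_{n\to\infty}\lambda_n=0\quad\text{and}\quad\sum_{n=0}^\infty\lambda_n=\infty.$$

**Theorem 3.2** *Let (A1)–(A5) and Assumptions 3.1 and 3.3 hold, together with at least one of the following conditions:*

(a) *$H$ is finite-dimensional or, more generally, each $f^{(i)}$ is bounded on bounded sets;*

(b) *$(g_n^{(i)})_{n\in\mathbb N}$ is bounded for each $i\in\bar{\mathcal I}$;*

(c) *$\lim_{n\to\infty}\lambda_n\|g_n^{(i)}\|=0$ for each $i\in\bar{\mathcal I}$.*

*Then some subsequence of $(x_n)_{n\in\mathbb N}$ converges weakly to a point of $X^\star$.*

Condition (b) is the property $M_2<\infty$ used throughout the proof of ([1], Theorem 3.2). That proof and those in [3, 4] use the behavior of $\|x_n-z\|$ to make small residuals and small objective values occur at the same indices. In the proof below, Lemma 3.1 supplies such indices directly, and feasibility and optimality both follow from inequality (4).

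*Proof* Proposition 2.2(iii) shows that (a) implies (b), and (C2) shows that (b) implies (c). So assume (c), and fix $z\in X^\star$. The subgradient inequality for $g_n^{(i)}\in\partial f^{(i)}(x_n)$, evaluated at $z+(\lambda_n/2)g_n^{(i)}$ and summed over $i$, gives
$$f(x_n)+\sum_{i\in\bar{\mathcal I}}\frac{\|u_n^{(i)}-y_n^{(i)}\|^2}{2\lambda_n}\le E_n(z)+\sum_{i\in\bar{\mathcal I}}f^{(i)}\Big(z+\frac{\lambda_n}2g_n^{(i)}\Big).\tag{3}$$
By (c) and continuity, the last sum tends to $f(z)=f^\star$.

By Lemma 3.1 and the boundedness of $(x_n)_{n\in\mathbb N}$, there is a subsequence with $\limsup_{k\to\infty}E_{n_k}(z)\le0$ and $x_{n_k}\rightharpoonup\bar x$ for some $\bar x\in H$. Then (3) and Proposition 2.2(ii) give
$$0\le\limsup_{k\to\infty}\sum_{i\in\bar{\mathcal I}}\frac{\|u_{n_k}^{(i)}-T^{(i)}(u_{n_k}^{(i)})\|^2}{2\lambda_{n_k}}\le f^\star-f(\bar x)<\infty.\tag{4}$$
Since $\lambda_{n_k}\to0$, each numerator in (4) tends to zero. Since also $u_{n_k}^{(i)}\rightharpoonup\bar x$ by (c), Proposition 2.1 shows that $\bar x\in X$. Finally, (4) shows that $f(\bar x)\le f^\star$. Hence $\bar x\in X^\star$. ∎

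## 4 A counterexample in infinite dimensions

This section shows that conditions (a)–(c) cannot simply be deleted from Theorem 3.2. We adapt the standard construction of a continuous convex function that is unbounded on a bounded set (see, e.g., [13]), choosing the slopes so that the algorithm runs along an orthonormal sequence.

**Proposition 4.1** *Let $H$ be infinite-dimensional, and let $I$, $\alpha\in(0,1)$, and step sizes satisfying (C2) be given. Then there are an instance of Problem 2.1 and a point $x_0$ such that the sequence generated by Algorithm 3.1 is uniquely determined, satisfies Assumption 3.1, and converges weakly to a point outside $X^\star$.*

*Proof* Take an orthonormal family $w,e_0,e_1,\dots$ in $H$, so that $e_n\rightharpoonup0$. Put $c_n:=1/((1-\alpha)\lambda_n)$. Since $c_n\to\infty$, we can fix $\varepsilon$ with $0<\varepsilon<\inf_nc_n/2$. Define
$$\ell_n(x):=c_n\Big(\langle x,e_n-e_{n+1}\rangle-\frac12\Big),\qquad h(x):=\max\Big\{\varepsilon|1-\langle x,w\rangle|,\ \sup_{n\in\mathbb N}\ell_n(x)\Big\}.$$

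Fix $x\in H$. For all large $n$ and all $y$ with $\|y-x\|\le1/4$,
$$\langle y,e_n-e_{n+1}\rangle\le\langle x,e_n-e_{n+1}\rangle+\frac{\sqrt2}4<\frac12,$$
so that $\ell_n(y)<0$. Near $x$, the function $h$ is therefore the maximum of finitely many of its defining terms. Thus $h$ is finite, continuous, and convex.

Set $f^{(i)}:=h$ and let $T^{(i)}$ be the identity for all $i\in\bar{\mathcal I}$. Then $X=H$. Since $h\ge0$, $h(w)=0$, and $h(0)=\varepsilon$, we have $w\in X^\star$ and $0\notin X^\star$.

At $e_n$, the first term of $h$ equals $\varepsilon$, while $\ell_n(e_n)=c_n/2>\varepsilon$ and $\ell_m(e_n)<0$ for $m\ne n$. As the maximum is locally finite, $h=\ell_n$ near $e_n$. Hence
$$\partial h(e_n)=\{c_n(e_n-e_{n+1})\}.$$
If $x_n=e_n$, it follows that
$$x_n^{(i)}=e_n-(1-\alpha)\lambda_nc_n(e_n-e_{n+1})=e_{n+1}\quad(i\in\bar{\mathcal I}),$$
and so $x_{n+1}=e_{n+1}$. With $x_0:=e_0$, Assumption 3.1 holds and $x_n=e_n\rightharpoonup0\notin X^\star$. ∎

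In this example, the steps $\lambda_ng_n^{(i)}=(e_n-e_{n+1})/(1-\alpha)$ converge weakly to zero. Thus the norm convergence in (c) cannot be replaced by weak convergence or by boundedness.

## 5 Conclusion

We derived both convergence results for Iiduka's parallel subgradient method from the single inequality (2), for solvable problems and bounded iterates. For a constant step size, it gives the estimates of [1]. For diminishing, nonsummable step sizes, it gives a subsequence converging weakly to a solution, provided that the subgradient steps tend to zero. This proviso holds automatically in finite dimensions and whenever the subgradients are bounded, and Proposition 4.1 shows that it cannot be omitted in infinite dimensions.
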